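# Exact MAP estimation in Binary MRFs without Large Frustrated Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the cost of exact MAP estimation in a binary pairwise MRF depends on its sign pattern, which is the graph with each edge marked submodular or non-submodular. Let $g$ be the order of the largest frustrated grid that the pattern contains as a signed minor. For $n$ variables, integer potentials and couplings of magnitude at most $W$, we give a deterministic algorithm that runs in time $\exp(g^{O(1)}\log^2 n\,\log(nW))$, times a polynomial in the input length. The exponent is linear in $g$ when a fixed odd clique minor is excluded, as in planar and minor-free graphs. Conversely, every pattern can encode maximum independent set on $\Omega(g)$ vertices. For polynomially bounded integer potentials, and under a non-uniform exponential time hypothesis, an arbitrary family of patterns therefore admits quasi-polynomial MAP estimation if and only if $g$ is polylogarithmic in $n$.

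## 1 Introduction

A binary pairwise Markov Random Field (MRF) on a graph $G=(\mathcal V,\mathcal E)$ with $n$ vertices has the energy

$$E(\mathbf x)=\sum_{i\in\mathcal V}\theta_i(x_i)+\sum_{ij\in\mathcal E}\theta_{ij}(x_i,x_j),\qquad \mathbf x\in\{0,1\}^n. \tag{1}$$

A MAP labeling is a minimizer of $E$. All potentials in this paper are integers. The *coupling* of an edge is $J_{ij}=\theta_{ij}(0,1)+\theta_{ij}(1,0)-\theta_{ij}(0,0)-\theta_{ij}(1,1)$, and $W\ge1$ bounds every $|J_{ij}|$. Edges with zero coupling are absorbed into the node potentials. An edge is *submodular* if $J_{ij}>0$ and *non-submodular* otherwise. We regard $G$ as carrying these signs and call it the *sign pattern*.

*Flipping* a variable replaces $x_i$ by $1-x_i$ and reverses the signs at $i$. A cycle is *frustrated* if it has an odd number of non-submodular edges. Flips preserve this property.

There are two classical reasons for MAP estimation to be easy. Junction trees work when the treewidth is small, and graph cuts work when no cycle is frustrated. Reddi, Sarawagi and Vishwanathan [1] measure the distance from the second case by the number $k$ of variables incident with non-submodular edges. They obtain an $O(\log k)$ approximation of the normalized energy, and they use flips to make $k$ small. We ask which property of the sign pattern actually determines the cost of exact inference. The answer is the following flip-invariant parameter.

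**Definition.** A *frustrated grid of order $r$* consists of disjoint trees in $G$, one for each vertex of the $r\times r$ grid, such that after suitable flips:

1. all tree edges are submodular;
2. any two trees adjacent in the grid are joined by both a submodular and a non-submodular edge.

Let $g=g(G)$ be the largest such order. An *odd $K_r$* consists of $r$ disjoint trees that, after suitable flips, satisfy condition 1 and are pairwise joined by non-submodular edges. Let $h=h(G)$ be the least $r\ge4$ for which $G$ has no odd $K_r$.

Neither parameter increases in a subgraph. If $g\ge2$, then $g$ is at most the treewidth. Two adjacent trees span a frustrated cycle, so $g\le\sqrt{2k}+1$. This remains true when $k$ is replaced by the maximum number of disjoint frustrated cycles. Planar graphs have $h\le5$. In general $h\le2(g+1)^2$: pair up the trees of an odd clique, flip one tree of each pair, and merge the pair.

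We show that a MAP labeling can be computed in time

$$\exp\!\big(h^{O(1)}\,g\,\log^2 n\,\log(nW)\big)\cdot\mathrm{poly}(\text{input length}) \tag{2}$$

for every sign pattern and arbitrary integer node potentials (Theorem 6). We also show that every pattern can encode independent set instances on $\Omega(g)$ vertices (Theorem 7). For polynomially bounded potentials, and under the hypothesis of Section 4.2, this characterizes the families of patterns with quasi-polynomial inference. The families need not be closed under any operation. When $h$ is bounded, the upper and lower exponents agree up to powers of $\log n$, pattern by pattern. In particular, on graphs excluding a fixed minor, the exponent $k$ of exhaustive conditioning falls to $\sqrt k\,\log^2 n\,\log(nW)$.

Chandrasekaran, Srebro and Harsha [2] used grid minors to argue that treewidth is the right parameter when signs are ignored. Signed minors govern the tightness of cycle and triplet relaxations [3, 4]. The closest algorithms concern maximum weight independent set, an MRF whose edges are all non-submodular. It is solvable in polynomial time for fixed odd cycle packing number [5] and, more generally, for fixed odd-cycle-packing-treewidth [6]. Fiorini, Kober and McFarland [7] study embedded graphs with few odd faces, and discuss the conjecture that excluding any planar odd minor gives polynomial time. These results treat particular families of bounded $g$. Bound (2) is only quasi-polynomial on those families, but it covers all patterns and allows $g$ to grow with $n$.

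Our proof reverses the viewpoint of [1]. That paper requires the two copies of a variable to be far apart in a doubled graph. We show that, after roof duality has been applied, optimality forces them to be within logarithmic distance. An optimal labeling then disagrees with few edge signs along certain paths, so it can be guessed there. Unless there is a large frustrated grid, a few such paths form a separator.

Several of the tools are borrowed. These are region growing [8], separators made of shortest paths [9] and their Voronoi form [10], and the round-or-cut scheme [11], recently applied to independent set in [12]. Exploiting the small number of slack edges in a suitable region is central to [5].

## 2 MAP estimation along short paths

Throughout, the instance has at most $n$ variables, with $n\ge4$. A vertex set is *small* if it has at most $3n/4$ vertices, and *large* otherwise. A set *splits* a graph if its deletion leaves only small components.

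### 2.1 Roof duality on the doubled graph

We recall the construction of [13, 14] in the form we need. The graph $H$ has two *literals* $i_0,i_1$ for each variable, and $\bar p$ denotes the literal opposite to $p$. A submodular edge $ij$ gives the edges $i_0j_0$ and $i_1j_1$. A non-submodular edge gives $i_0j_1$ and $i_1j_0$. Each edge of $H$ is a pair of opposite arcs.

A set of literals is *consistent* if it contains no opposite pair. We identify a labeling with the set $\{i_{x_i}:i\in\mathcal V\}$. For a set $X$ of literals, put $X^*=\{p:\bar p\notin X\}$.

Up to a constant, $E$ is a linear form $\sum a_ix_i$ plus one term per edge, equal to $|J_{ij}|x_i(1-x_j)$ or $|J_{ij}|x_ix_j$. On a labeling $X$, that term equals $|J_{ij}|\,[p_{ij}\in X,\ q_{ij}\notin X]$ for an arc $(p_{ij},q_{ij})$ over $ij$. For an arbitrary set $X$ of literals, define

$$f(X)=\sum_i a_i\big([i_1\in X]-[i_0\in X]\big)+\sum_{ij}|J_{ij}|\big([p_{ij}\in X,\,q_{ij}\notin X]+[\bar q_{ij}\in X,\,\bar p_{ij}\notin X]\big).$$

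This function is submodular and satisfies $f(X^*)=f(X)$. It vanishes on the empty set and on the set of all literals. On labelings it equals $2E$ plus a constant.

Let $X$ be a labeling and $B$ a consistent set. Then $X'=(X\cup B)\cap B^*$ is a labeling containing $B$, and submodularity gives

$$f(X')\le f(X\cup B)+f(B)-\min f. \tag{3}$$

If $B$ minimizes $f$, then also $f(X\cup B)\le f(X)$. So the literals of $B$ can be fixed without changing the optimum. To find a nonempty consistent minimizer, compute by minimum cuts, for each literal, the smallest minimizer containing it, if there is one. We call an instance *reduced* if it has no nonempty consistent minimizer. Repeated fixing reduces any instance in polynomial time.

If $X$ minimizes $f$, so does the consistent set $X\cap X^*$. Hence in a reduced instance $\min f=0$, and

$$f(B)\ge1\quad\text{for every nonempty consistent }B. \tag{4}$$

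A maximum flow in the usual network for $f$ then saturates all source and sink arcs. Its residual capacities $c\ge0$ on the arcs of $H$ satisfy

$$f(X)=\sum_{p\in X,\ q\notin X}c(p,q)\quad\text{for all }X,\qquad \sum_{(p,q)} c(p,q)=2\sum_{ij}|J_{ij}|\le n^2W. \tag{5}$$

For the rest of Section 2, the instance is reduced.

### 2.2 Inequalities for optimal labelings

We use the variables of the minimum cut relaxation in [1]. Let $\mathcal P$ consist of the points $(y,d)\in[0,1]^{\mathcal V}\times[0,1]^{\mathcal E}$ with $d_e\ge|y(p)-y(q)|$ for every arc $(p,q)$ over $e$. Here $y(i_1)=y_i$ and $y(i_0)=1-y_i$. Give such an arc the length

$$\ell(p,q)=\tfrac12\big(d_e+y(p)-y(q)\big)\in[0,1].$$

A labeling $X$ defines a point with $y=\mathbf x$ and $d_e=|y(p)-y(q)|$. At this point $\ell(p,q)=[p\in X,\ q\notin X]$.

**Lemma 1** *For every consistent set $B$, the point of every optimal labeling satisfies*

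$$\sum_{(p,q):\,q\in B}c(p,q)\,\ell(p,q)\le 2f(B). \tag{6}$$

PROOF Let $X$ be optimal and let $\sigma$ be the left side. An arc leaving $X\cup B$ either leaves $B$, or leaves $X$ and has its head outside $B$. By (5), $f(X\cup B)\le f(X)-\sigma+f(B)$. Now (3) gives $f(X)\le f(X')\le f(X)-\sigma+2f(B)$. ∎

Obtain $\tilde\ell$ from $\ell$ by setting all lengths below $1/(2n)$ to zero. A consistent set $B$ is *overloaded* if $\sum_{(p,q):q\in B}c(p,q)\tilde\ell(p,q)>4f(B)$.

In a rooted spanning forest, a *cell* is the vertex set of one tree, and a *root path* joins a vertex to its root. The forest is *frustrated* if the subgraph induced by each cell contains a frustrated cycle. Put $\lambda=\lceil\log_2(n^2W)\rceil$ and $R=20\lambda+30$.

**Lemma 2** *Given a point of $\mathcal P$, we can find in polynomial time either an overloaded set or a frustrated forest of $G$ whose root paths have $d$-length at most $R$.*

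PROOF Fix a variable $i$. Let $B_r$ be the set of literals at directed $\tilde\ell$-distance at most $r$ from $i_1$. There are at most $2n$ distinct balls, and we may assume that none is overloaded.

Put $I(r)=\int_0^r f(B_t)\,dt$. An arc $(p,q)$ leaves $B_t$ for a range of $t$ of length at most $\tilde\ell(p,q)$. If it does so for some $t\le r$, then $q\in B_{r+1}$. Therefore $I(r)\le n^2W$, and $I(r)\le4f(B_t)$ whenever $t\ge r+1$ and $B_t$ is consistent.

Integrating over $t\in[r+1,r+5]$ gives $I(r+5)\ge2I(r)$ if $B_{r+5}$ is consistent. By (4), $I(1)\ge1$ if $B_1$ is consistent. So $B_\rho$ is inconsistent for $\rho=5\lambda+6$.

Take shortest paths from $i_1$ to two opposite literals of $B_\rho$. Each has fewer than $2n$ arcs, so its $\ell$-length is at most $\rho+1$. The $y$-terms telescope, so its $d$-length is at most $2\rho+3=R/2$. Together the paths project to a closed walk through $i$ with an odd number of non-submodular edges. Its vertex set $C_i$ spans a frustrated cycle, and within $G[C_i]$ every vertex is at distance at most $R/2$ from $i$.

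Choose a maximal disjoint family of the sets $C_i$. In each chosen set, take a shortest path tree rooted at $i$. Every $C_j$ meets a chosen set, so every vertex is within distance $R/2$ of their union. Attach the remaining vertices by a shortest path forest to this union. ∎

### 2.3 Listing the labelings of a separator

**Lemma 3** *Given an integer $s\ge1$, we can find in time $n^{O(sR)}$ times a polynomial in the input length one of the following:*

1. *a frustrated forest in which no union of at most $s$ root paths splits $G$;*
2. *a list of $n^{O(sR)}$ partial labelings, each defined on a set that splits $G$, such that every optimal labeling extends one of them.*

PROOF Start with the polytope $\mathcal P$. While it is nonempty, compute its point $\xi$ of minimum Euclidean norm, which takes polynomial time [15], and apply Lemma 2.

* If we obtain an overloaded set, add its inequality (6).
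* If we obtain a forest, try all collections of at most $s$ root paths. If none splits $G$, return the forest. Otherwise record one that does, let $Q$ be its edge set, and add the inequality $\sum_{e\in Q}d_e\ge sR+1$.

We claim that the next point $\xi'$ differs from $\xi$ by at least $1/(6n)$ in some coordinate. In the first case, some arc with $\tilde\ell>0$ must lose more than half of its length. It loses more than $1/(4n)$, and the claim follows from the definition of $\ell$. In the second case, a sum of fewer than $n$ coordinates must increase by at least 1.

Since $\xi'$ lies in the previous polytope, $\|\xi'\|^2\ge\|\xi\|^2+\|\xi'-\xi\|^2$. Squared norms are at most $n^2$, so there are $O(n^4)$ rounds.

Suppose the polytope becomes empty. By Lemma 1, every optimal labeling violates an inequality of the second kind. It therefore has $d_e=1$ on at most $sR$ edges of some recorded collection. Those edges and the labels of at most $s$ roots determine its values on the collection. List these at most $2^sn^{sR}$ possibilities for each recorded collection. ∎

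## 3 Separators made of few root paths

This section concerns only the sign pattern $G$, which now has exactly $n$ vertices. Its statements are existential, and the algorithm never computes the decompositions used here.

### 3.1 Results on graph minors

A *$K_t$ model* consists of $t$ disjoint, connected, pairwise adjacent *branch sets*. The *torso* of a bag in a tree decomposition is the graph induced by the bag, with its intersection with each neighboring bag made into a clique.

A graph is *$\alpha$-almost embedded* if it is the union of a graph $\Gamma_0$, drawn in a surface of Euler genus at most $\alpha$, and at most $\alpha$ pairwise disjoint *vortices*. Each vortex meets $\Gamma_0$ in *boundary vertices* $u_1,\dots,u_m$. These lie in order on the boundary of its own disc, which otherwise avoids $\Gamma_0$ and the other discs. The vortex has a path decomposition $X_1,\dots,X_m$ with $u_i\in X_i$ and $|X_i|\le\alpha$.

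We use four known results, in which $c_1,c_2$ are absolute constants.

**(A)** [16] Suppose $G$ has no odd $K_h$ and has a $K_t$ model with $t\ge c_1h^2$. Then for some set $X$ with $|X|<8h$, a block of $G-X$ has no frustrated cycle and meets every branch set that avoids $X$. (The result is stated for odd cycles in ordinary graphs. Subdividing every submodular edge once gives this form.)

**(B)** [17] Suppose a graph has a vertex set $Z$ and a $K_t$ model with $t\ge3|Z|$. Suppose no separation $(V_1,V_2)$ of order less than $|Z|$ has $Z\subseteq V_1$ and a branch set inside $V_2\setminus V_1$. Then there is a $K_{|Z|}$ model with one vertex of $Z$ in each branch set.

**(C)** ([18], with the polynomial bound of [19]) Every $K_t$-minor-free graph has a tree decomposition in which each torso becomes $\alpha$-almost embedded after deleting at most $\alpha$ vertices, where $\alpha=t^{O(1)}$.

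**(D)** [20] Every connected graph of Euler genus at most $\alpha$ and treewidth at least $c_2(\alpha+1)m$ can be contracted to the triangulated $m\times m$ grid with one corner joined to all border vertices.

### 3.2 Finding an almost embedded core

Let $G_1$ be an induced subgraph of $G$. A *core* of $G_1$ is a graph $\Gamma$ on a subset of $V(G_1)$ with two properties. It contains $G_1[V(\Gamma)]$. Every component $K$ of $G_1-V(\Gamma)$, called a *piece*, is small, and its neighborhood $N(K)$ in $G_1$ is a clique of $\Gamma$. We use the following fact twice.

$$\text{Every tree decomposition of a core of }G_1\text{ has a bag that splits }G_1. \tag{7}$$

To see this, attach a leaf bag $K\cup N(K)$ for each piece. The result is a tree decomposition of $G_1$, so some bag leaves components of at most $n/2$ vertices. If that bag is a new leaf, its neighbor splits $G_1$.

**Lemma 4** *There are $\alpha=h^{O(1)}$ and a set $A$ of at most $\alpha$ vertices such that either (i) no large block of $G-A$ has a frustrated cycle, or (ii) $G-A$ has an $\alpha$-almost embedded core.*

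PROOF Put $z=8h$ and $t=\max(\lceil c_1h^2\rceil,4z)$. Assume that (i) fails whenever $|A|\le z^2$. In particular, no set of that size splits $G$.

*Step 1: For every $K_t$ model in $G$, there is a set $X$ with $|X|\le z$ such that no branch set lies in the large component of $G-X$.*

Take the set $X_0$ and block $U$ given by (A). The large block $U'$ of $G-X_0$ has a frustrated cycle, so $U'\ne U$. Add at most one vertex to $X_0$ to obtain $X$ such that no component of $G-X$ meets both blocks. The large component meets $U'$, so it misses $U$. Every branch set avoiding $X$ meets $U$, which proves the claim.

*Step 2: $G$ has a $K_t$-minor-free core.*

Consider the cores $\Gamma$ of $G$ with two further properties. Every piece has at most $z$ neighbors. There are disjoint connected sets $M_v\ni v$ in $G$, for $v\in V(\Gamma)$, with $M_u$ adjacent to $M_v$ whenever $uv$ is an edge of $\Gamma$. The graph $G$ itself qualifies. Choose such a core with fewest vertices, and suppose it has a $K_t$ model.

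Lift this model to $G$ through the sets $M_v$, and take $X$ from Step 1. Put $X'=\{v:M_v\cap X\ne\emptyset\}$, so $|X'|\le z$. Let $C$ be the component of $\Gamma-X'$ that contains the branch sets avoiding $X'$.

The set $\bigcup_{v\in C}M_v$ is connected, avoids $X$ and contains a lifted branch set. It therefore lies outside the large component of $G-X$. So does every piece that is adjacent to $C$ and avoids $X$. Together these have fewer than $n/4$ vertices. The pieces meeting $X$ also have fewer than $n/4$ vertices in total, since otherwise their at most $z^2$ neighbors would split $G$. Thus $C$ together with its adjacent pieces is small.

Among the connected sets $C'\subseteq C$ of $\Gamma$ that contain a branch set, choose one for which $Z=N_\Gamma(C')$ is smallest. Then $|Z|\le z$. At least $3z$ branch sets avoid $Z$, and all of these lie in $C'$. By the minimality of $|Z|$, (B) applies in $\Gamma[C'\cup Z]$.

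Delete $C'$ from $\Gamma$ and make $Z$ a clique. The model from (B) supplies the new sets $M_v$. Every new piece lies in the union of $C'$ and its adjacent old pieces, so it is small, and its neighbors lie in $Z$. This contradicts the choice of $\Gamma$.

*Step 3.* Apply (C) to $\Gamma$. By (7), some bag $V_1$ splits $G$. A component of $G-V_1$ either is a piece of $\Gamma$, or has all its neighbors in the intersection of $V_1$ with one adjacent bag. So the torso at $V_1$ is a core of $G$. Let $A$ be the set that (C) deletes from this torso. Then (ii) holds. We take $\alpha$ to be at least $z^2$ and at least the bound in (C). ∎

### 3.3 Few root paths or a frustrated grid

**Lemma 5** *Suppose $G-A$ has an $\alpha$-almost embedded core. Let $G'$ be a large 2-connected induced subgraph of $G-A$, and let $F$ be a frustrated forest of $G'$. Then some union of $O(\alpha^3g)$ root paths of $F$ splits $G'$.*

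PROOF We build an embedded graph $D$ whose treewidth bounds the number of root paths needed. We then show that large treewidth of $D$ gives a frustrated grid.

*Step 1: Construction of $D$.*

Let $V'$ be the set of core vertices in $G'$. It is nonempty because $G'$ is large and connected. From now on, pieces are components of $G'-V'$. Form $\Gamma'$ from $G'[V']$ by making the neighborhood of each piece a clique. It is a core of $G'$ and a subgraph of the given core. Ignore the vortices that miss $V'$, and call a vertex of $V'$ *plain* if it lies in no vortex.

Define a graph $\Lambda$ in the surface. It has the plain vertices, all boundary vertices of the remaining vortices, and the edges of $\Gamma'$ that belong to $\Gamma_0$. Inside each vortex disc, add the path $u_1\dots u_m$ and a new *hub* adjacent to every $u_i$.

Define a rooted spanning forest of $\Lambda$ as follows. Hubs are roots, and the parent of a boundary vertex is its hub. The parent of a plain vertex is its nearest proper $F$-ancestor in $V'$, if it has one. The edge to this ancestor belongs to $\Gamma'$ and has a plain end, so it belongs to $\Lambda$. A tree without a hub consists of plain vertices from a single cell of $F$.

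Surround each tree by a thin disc. Put a *port* wherever a non-forest edge leaves this disc, and say that the port is *owned* by the corresponding end of the edge. Give every vertex one more port, at the end of a short stub drawn from it to the disc boundary.

The nodes of $D$ are the ports and one *center* for each tree. Join consecutive ports around each disc, the two ports of each non-forest edge, and each center to the ports of its tree. The graph $D$ embeds in the same surface.

*Step 2: If $D$ has treewidth $w$, then $(w+1)(\alpha+1)$ root paths suffice.*

For $v\in V(\Lambda)$, let $I_v$ be the set of ports owned by $v$ and its descendants. These ports are consecutive around the disc, so $I_v$ is nonempty and connected in $D$. If $uv$ is an edge of $\Lambda$, then $I_u$ and $I_v$ intersect or are adjacent.

Take a tree decomposition of $D$ of width $w$, and replace each bag by the set of all $v$ such that $I_v$ meets it. This gives a tree decomposition of $\Lambda$. Each bag is a union of at most $w+1$ root paths of the forest of $\Lambda$, and each such path contains at most one boundary vertex.

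Now replace each $u_i$ by $X_i$, and discard all vertices outside $V'$. For a vortex vertex $v$, the set $\{u_i:v\in X_i\}$ is connected in $\Lambda$. So the result is a tree decomposition of $\Gamma'$. Each bag is covered by $w+1$ root paths of $F$ and $(w+1)\alpha$ further vertices, each of which lies on a root path. Apply (7).

*Step 3: Comparing $G'$ with $D$.*

Define $\psi:V(G')\to V(D)$ as follows. A plain vertex goes to the center of its tree. A vortex vertex goes to the center of its hub's tree, which we call a *hub center*. For each piece, choose one neighbor and send the whole piece to the image of that neighbor. Then

$$\text{the ends of an edge of }\Gamma'\text{ or }G'\text{ have images at distance at most 3.} \tag{8}$$

Every center is an image, so $D$ is connected.

Call a node $a$ of $D$ *remote* if its distance from every hub center exceeds 10. Its tree then has no hub. Let $\Phi(a)$ be the union of the cell containing this tree and all pieces adjacent to the tree. We have:

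* $\Phi(a)$ is connected, spans a frustrated cycle, and contains $\psi^{-1}(a)$.
* If $a,b$ are adjacent remote nodes, then $\Phi(a)\cup\Phi(b)$ is connected.
* Every node of $\psi(\Phi(a))$ is within distance 10 of $a$.

The first two follow from the definitions. For the third, let $o$ be the center of the tree of $a$, and let $C$ be its cell. Call a vertex of $C\cap V'$ *top* if it has no proper $F$-ancestor in $V'$. The root of the tree of $a$ is top. If there are several top vertices, all are neighbors of the piece containing the root of $C$. By (8), their images are within distance 3 of $o$.

As we descend from a top vertex through $C\cap V'$, the image stays constant until we meet a vortex vertex. Meeting one would put a hub center within distance 6 of $o$, contrary to remoteness. So $\psi(C\cap V')$ is within distance 3 of $o$. Every other vertex of $\Phi(a)$ lies in a piece adjacent to $C\cap V'$, so its image is within distance 6 of $o$. This proves the third property.

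*Step 4: $D$ has treewidth $O(\alpha^2g)$.*

Suppose (D) applies with $m=(\alpha+1)(300(g+2)+1)$, and let $\pi:V(D)\to[m]^2$ be the contraction map. There are at most $\alpha$ hub centers. So some subsquare, which we give the coordinates $\{0,\dots,300(g+2)\}^2$, contains the image of none.

Call $\pi(\psi(v))$ the *position* of a vertex $v$ of $G'$, and measure distances between positions in the maximum norm. All points used below are more than 100 from the border of the subsquare. In this region all nodes are remote, and an edge of $D$ changes $\pi$ by at most 1. By (8), an edge of $G'$ changes the position by at most 3.

The *lift* of a connected set of grid points is the union of the sets $\Phi(a)$ with $\pi(a)$ in that set. By Step 3, the lift is connected and contains every vertex positioned in the set. All its vertices are positioned within 10 of the set.

For $1\le i,j\le g+1$, let $U_{ij}$ be the lift of the square of radius 100 around $(300i,300j)$. These sets are disjoint. Consider two neighboring sets $U,U'$, say horizontal neighbors, and let $\mu$ be the midpoint between their square centers. Let $Y$ be the set of vertices positioned within 60 of $\mu$. The sets $Y$ for different pairs are disjoint, and each meets only its own two sets $U,U'$. Choose a frustrated cycle $O$ in the lift of $\{\mu\}$. It lies in $Y\setminus(U\cup U')$.

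We claim that $G'[Y\cup U\cup U']$ has two disjoint paths from $O$, one to $U$ and one to $U'$, with no inner vertices in $O\cup U\cup U'$. Contract each of $U,U'$ to a vertex. If the claim fails, Menger's theorem gives a single vertex $v$ separating $O$ from these two vertices. The lifts of the horizontal segments of length 50 starting at $\mu$ join $O$ to each of $U,U'$ while avoiding the other. Hence $v\in Y\setminus(U\cup U')$.

Let $K$ be the component of $G'[Y\cup U\cup U']-v$ containing $O-v$. It misses $U\cup U'$. Consider a vertex $u\in K$ positioned within 50 of $\mu$. Its position must be within 10 of the position of $v$. Otherwise, move horizontally from the position of $u$, away from that of $v$, to a side of the square of radius 50 around $\mu$. The lift of this segment lies in $Y$, avoids $v$, and joins $u$ to $U\cup U'$, which is impossible.

Taking $u\in O-v$ shows that $v$ is positioned within 20 of $\mu$. So every vertex of $K$ positioned within 50 of $\mu$ is in fact within 30. Since $K$ is connected and edges change positions by at most 3, all of $K$ is within 30 of $\mu$. All neighbors of $K$ in $G'$ therefore lie in $Y$. This makes $v$ a cut vertex of $G'$, a contradiction. The claim follows.

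Take a spanning tree of each $U_{ij}$. For each neighboring pair, let $o'$ be the vertex of $O$ where the path to $U'$ starts. Add that path to the tree of $U'$. Add the other path and $O-o'$ to the tree of $U$. The trees remain disjoint, so we can flip variables to make all their edges submodular. Since $O$ is frustrated, its two edges at $o'$ then have opposite signs. We have built a frustrated grid of order $g+1$, which is impossible.

Thus $w<c_2(\alpha+1)m=O(\alpha^2g)$, and Step 2 completes the proof. ∎

## 4 Exact algorithm and lower bound

### 4.1 The algorithm

We need one more operation. Suppose a small block contains exactly one cut vertex. To *peel* it, solve it recursively for both labels of that vertex, leaving out the vertex's own potential. Add the two optimal values to that potential and delete the rest of the block. A small block with no cut vertex is solved recursively and deleted.

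Peeling preserves the optimum and all remaining couplings. There is at most one large block, so exhaustive peeling leaves either nothing or one large 2-connected graph. Figure 1 gives the algorithm.

```
Input: an MRF on n variables and an integer s
if n < 4, solve by enumeration and return
for each set A of at most s variables do
    for each labeling of A do
        Fix A. Reduce (Section 2.1) and peel until neither applies.
        if nothing remains, record the resulting labeling
        else apply Lemma 3 to the remaining instance
            if it returns a forest, abandon this set A
            for each partial labeling in its list do
                Fix it, peel all remaining blocks, record the labeling.
    if A was not abandoned, return the best labeling recorded for A
Report failure of the entire run.
```

Figure 1: Exact MAP estimation. Recursive calls use the same $s$ and their own $n$.

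**Theorem 6** *A MAP labeling of a binary pairwise MRF with integer potentials and couplings of magnitude at most $W$ can be computed deterministically within time (2), without knowing $g$ or $h$. In particular, the exponent is at most $g^{O(1)}\log^2n\,\log(nW)$.*

PROOF Any returned labeling is optimal, by induction on $n$. Indeed, all labelings of $A$ are tried, reduction and peeling preserve optima, and the list of Lemma 3 covers every optimum of the remaining instance.

Let $s_0=h^{O(1)}g$ be at least $\alpha$ and at least the bound of Lemma 5. Suppose $s\ge s_0$, and consider the set $A$ of Lemma 4. Any graph passed to Lemma 3 is a large 2-connected induced subgraph of $G-A$. In case (i), it has no frustrated forest. In case (ii), every frustrated forest has $s$ root paths that split it, by Lemma 5. So $A$ is not abandoned. Recursive calls have induced subgraphs of $G$ as their patterns, so none of them fails either.

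For any $s$, one call does $n^{O(sR)}$ polynomial-time operations and makes $n^{O(sR)}$ recursive calls, each on at most $3n/4$ variables. The recursion has depth $O(\log n)$, and all numbers have polynomial bit length. A run therefore takes time $\exp(O(sR\log^2n))$ times a polynomial in the input length. Try $s=1,2,4,\dots$ until a run succeeds. The last assertion follows from $h\le2(g+1)^2$. ∎

### 4.2 Every frustrated grid is an obstruction

**Theorem 7** *There is a constant $c_3$ with the following property. Given a pattern $G$, a frustrated grid of order at least $c_3N$ in $G$, and an $N$-vertex graph $L$, we can construct in polynomial time an MRF with sign pattern exactly $G$ and integer potentials of magnitude $O(n^4)$, such that every MAP labeling yields a maximum independent set of $L$.*

PROOF The minimizers of $E_0(\mathbf z)=-\sum_a z_a+2\sum_{ab\in E(L)}z_az_b$ are the maximum independent sets of $L$. We first represent $E_0$ on a grid.

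A *penalty* is a nonnegative integer energy that vanishes exactly on a desired relation. Equality and negation have penalties on one edge. The relation $z=xy$ has the penalty $xy-2xz-2yz+3z$ on a triangle. Two wires can be crossed by a fixed planar circuit of AND and NOT gates [21]. Hence there is a fixed planar penalty, with four terminals on its outer face, that enforces left = right and top = bottom.

Arrange $N\times N$ copies in an array and tie facing terminals by equality penalties. In each diagonal copy, also tie the left and top terminals. At zero penalty, row $a$ and column $a$ carry a common free bit $z_a$. For each edge $ab$ of $L$ with $a<b$, put $2z_az_b$ on an edge between the left and top terminals of copy $(a,b)$. Put $-z_a$ on a terminal of copy $(a,a)$.

Each copy, including the extra edge, is a minor of a $c_3\times c_3$ grid in which the terminal branch sets contain the midpoints of the four sides. Tie each branch set together by equality penalties. This gives an energy on the $c_3N\times c_3N$ grid.

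Now flip $G$ as in the definition of its frustrated grid. Put equality penalties on the tree edges, and put each node potential on one vertex of its tree. Put each pairwise potential on a connecting edge of the matching sign. Multiply all penalties by $3N^2$, which exceeds the range of $E_0$, and then multiply the whole energy by $n^2$.

Finally, give every edge of $G$ that still has zero coupling the term $\pm x_ix_j$ of the required sign. These terms vary by less than $n^2$ in total, so they only break ties. Undo the flips. ∎

We use the following form of the exponential time hypothesis [22]. It is non-uniform and concerns all large input sizes.

**Hypothesis.** There is $\delta>0$ such that, for all large $N$, circuits that find maximum independent sets in $N$-vertex graphs have size at least $2^{\delta N}$.

Let $\mathrm{size}(G)$ be the size of the smallest circuit that finds a MAP labeling for every MRF with pattern $G$ and integer potentials of magnitude at most $n^5$.

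**Corollary 8** *Under the Hypothesis, every sign pattern satisfies*

$$\Omega(g)-O(\log n)\ \le\ \log\mathrm{size}(G)\ \le\ h^{O(1)}g\log^3n\ \le\ g^{O(1)}\log^3n .$$

*Consequently, for such potentials, MAP estimation on an arbitrary family of patterns is solvable in quasi-polynomial time if and only if $g\le(\log n)^{O(1)}$ on the family. The upper bounds and the "if" direction are unconditional.*

PROOF The upper bounds follow from Theorem 6. For the lower bound, build a largest frustrated grid of $G$ into the reduction of Theorem 7. For large $g$, this gives $\mathrm{size}(G)+n^{O(1)}\ge2^{\delta\lfloor g/c_3\rfloor}$. ∎

## 5 Discussion and Conclusion

Small treewidth and few non-submodular edges are two ways of excluding a large frustrated grid. For polynomially bounded integer potentials, we have shown that this exclusion alone gives quasi-polynomial exact inference. Under the Hypothesis, no weaker condition on the sign pattern does. The link between the energy and the graph is Lemma 1. Cycle inequalities hold for all labelings and bound distances from below. Inequality (6) need only hold at optima, and it bounds distances from above.

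The result has limits. The exponent contains $\log W$, so it gives no useful guarantee for exponentially large couplings. For fixed $g$, the running time is quasi-polynomial rather than polynomial. When $h$ grows, the upper and lower exponents differ by a polynomial of high degree, inherited from (C). We have not implemented the algorithm and do not expect it to be practical in this form. Natural next questions are to remove the dependence on $W$, to determine the true dependence on $h$, and to find the corresponding obstruction for multi-label models.
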